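# Connections in Networks: Hardness as a Function of Budget Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connection subgraph problem asks for a connected subgraph of maximum utility that contains $k$ terminals and respects a budget. In experiments of Conrad et al., optimization is easy just above the feasibility threshold, hard further up, and easy again for large budgets. We prove a worst-case form of this profile for positive integer costs of polynomial size and arbitrary non-negative integer utilities. Let $r$ be the budget in excess of the cheapest connection, and let $d$ be the amount by which the budget falls short of the total cost, both in units of the smallest vertex cost. On every graph we solve the problem exactly in time $2^{O(p\log^2p)}$ times a polynomial, where $p=k+r+2$, however large the solution is. On planar graphs with $n$ vertices we solve it in time $n^{O(\sqrt h)}$ times a polynomial, where $h=\min\{k+r,d\}+2$. The planar bound rests on a structure theorem: some optimal solution is a disjoint union of at most $4k+13r$ paths from a short, precomputed list. The powers of $p$ and $h$ in these exponents cannot be lowered unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon})}$ for some $\varepsilon>0$.

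## 1 Introduction

A wildlife corridor must link several reserves, stay within a budget, and include as much good habitat as possible. Conrad, Gomes, van Hoeve, Sabharwal, and Suter [5] formalized this task as the *connection subgraph problem* and used it to study how feasibility and optimization interact. On random lattices they found that proving optimality near the feasibility threshold was no more expensive than proving infeasibility, and often much cheaper. As the budget grew, optimization became harder and then easier. They saw a similar pattern as the number of terminals grew. A follow-up study [12] plotted running times against the *budget slack*, the budget left after paying for a cheapest connection.

These observations concern one solver and one formulation. We ask whether slack also governs the complexity of the problem itself. The answer is not obvious even for small slack. The solution may contain a constant fraction of the vertices, and exponentially many connections may be affordable. The best one may also take a different route from every cheapest connection.

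Suppose that vertex costs are integers between $\mu\ge1$ and $W$. Let $k$ be the number of terminals and let $r$ be the slack in units of $\mu$. Let $d$ be the *deficit* in the same units, that is, the total cost of the graph minus the budget. We obtain the following exact, deterministic algorithms. Factors polynomial in $W$ and the input length are omitted.

| Graphs | Running time | Parameter |
|---|---|---|
| all | $2^{O(p\log^2p)}$ | $p=k+r+2$ |
| all, with $k$ fixed | $2^{O(r)}$ | |
| planar | $(nW)^{O(\sqrt h)}$ | $h=\min\{k+r,d\}+2$ |

We also give reductions from 3-SAT to instances with prescribed values of $k$, $r$, and $d$. They show that the powers of $p$ and $h$ above cannot be lowered unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon})}$.

The planar bound has the shape of the observed profiles. While $r\le k$, optimization takes time $(nW)^{O(\sqrt k)}$, and under the same assumption this power of $k$ is already needed to decide feasibility. Beyond that point the exponent grows as $\sqrt r$ until it meets $\sqrt d$, and then it falls. For bounded costs and feasible budgets we have $d=O(n-k)$, so the bound is also small when there are very few or very many terminals.

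Both algorithms rest on one principle. When a solution passes close to itself, it can be made cheaper. Many such savings can be realized together, and their total cannot exceed the slack. On general graphs this lets a dynamic program retain few partial solutions. It also shows that an optimal solution splits into $O(k+r)$ paths from a precomputed list, which planar separators can then assemble.

Several special cases and related problems have been studied. At zero slack the problem is a Steiner tree problem with ties broken by utility, so the algorithm of Dreyfus and Wagner [7] applies. On planar graphs, Steiner tree can be solved in time $2^{O(k)}n^{O(\sqrt k)}$ with vertex costs [4] and in time $n^{O(\sqrt k)}W$ with edge costs [16]. Color-coding [1] handles arbitrary budgets, but is exponential in the whole budget. Approximation algorithms are studied in [2]. Hajiaghayi and Mittal [13] have recently reported subexponential algorithms for Steiner tree and related budget problems, with time measured in terms of $n$. In view of that work, we state our lower bounds as reductions and do not assume the Exponential Time Hypothesis.

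The closest earlier result is due to Bezáková, Curticapean, Dell, and Fomin [3]. They find an $s$–$t$ path exactly $r$ edges longer than a shortest one in time $2^{O(r)}n^{O(1)}$. Our Lemma 1 extends to trees their observation that only nearby parts of such a path can interfere. Fomin et al. [9] parameterize a different objective, the size of a tree's neighborhood, above the Steiner tree bound. We know of no earlier exact algorithm for utility optimization whose exponent depends only on the number of terminals and the slack.

Section 2 fixes notation, and Section 3 treats general graphs. Section 4 proves the structure theorem, which Section 5 applies to planar graphs. Section 6 gives the lower bounds, and Section 7 discusses what remains open.

## 2 Connection Subgraph Problem and Budget Slack

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, and let $T\subseteq V$ be a set of $k$ terminals. Each vertex has a positive integer cost $c(v)$ and a non-negative integer utility $u(v)$. The smallest and largest costs are $\mu$ and $W$. Costs and utilities of sets are sums over their vertices, and we identify paths and trees with their vertex sets where convenient.

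A *connection* is a set $H\supseteq T$ such that $G[H]$ is connected. If $T=\emptyset$, the empty set is also a connection.

**Definition 1 (Utility Optimization).** *Given an integer budget $C$ with $0\le C\le c(V)$, find a connection of maximum utility among those of cost at most $C$, or report that none exists.*

Let $C_{\min}$ be the least cost of a connection. The *slack* is $\Delta=\max\{C-C_{\min},0\}$, and the *deficit* is $D=c(V)-C$. Put
$$r=\lfloor\Delta/\mu\rfloor,\qquad d=\lceil D/\mu\rceil,\qquad p=k+r+2,\qquad h=\min\{k+r,d\}+2 .$$
In a feasible instance no connection costs less than $C-\Delta$. Hence, for every integer $t$,
$$\text{if some connection costs at most } C-t\mu, \text{ then } t\le r. \tag{1}$$

The *inner cost* of a path is the cost of its vertices other than its two ends. We write $\operatorname{dist}(a,b)$ for the least inner cost of an $a$–$b$ path. This value is symmetric, and it is either $0$ or at least $\mu$. The notation $O^*(\cdot)$ hides factors polynomial in $W$ and the input length. Utilities may be written in binary.

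The definition in [5] also allows zero costs. We exclude them because they let a single terminal encode Maximum Coverage with $\Delta$ sets: join the terminal to unit-cost set vertices, and join these to free element vertices.

## 3 Fixed-Parameter Tractability on General Graphs

We build trees from smaller trees, as in [7]. Two parts may be combined only if they are disjoint, since shared vertices would have their utility counted twice. We must therefore retain enough alternatives for each part. Throughout the three lemmas of this section, the instance is feasible.

Let $X$ be a tree in $G$ with root $v$. Its *state* is $(v,X\cap T,c(X))$. Two trees $X,Y$ with the same root $v$ *fit* if
$$T\subseteq X\cup Y\quad\text{and}\quad c(X)+c(Y)-c(v)\le C .$$
Whether they fit depends on $X$ only through its state. We say that $Y$ *completes* $X$ if they fit and $X\cap Y=\{v\}$.

The *trunk* of $X$ is the smallest subtree containing $v$ and $X\cap T$. A trunk vertex is *special* if it is the root, is a terminal, or has at least two children in the trunk. Apart from the root, there are at most $2k$ special vertices. The other trunk vertices form at most $2k$ downward paths, which we call *runs*.

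A vertex $z$ of a run is *deep* if the part of the run from its top down to $z$, inclusive, costs more than $\Delta$. All vertices of $X$ other than the root and the deep vertices are *exposed*. We denote their set by $\operatorname{ex}(X)$, and we put $g=r+2k(r+1)$.

**Lemma 1.** *Suppose that $X$ and $Y$ fit. Then each has at most $r$ vertices outside its trunk and at most $g$ exposed vertices. Every common vertex other than the root is exposed in both.*

*Proof.* By symmetry it suffices to consider $X$. The union of $Y$ and the trunk of $X$ is a connection, so (1) shows that at most $r$ vertices of $X$ lie outside the trunk. Each run has at most $r$ exposed vertices. Thus $|\operatorname{ex}(X)|\le r+2k+2kr=g$.

Suppose that $z\in Y$ is deep in $X$. Delete from the trunk the part of the run from its top down to $z$. No terminal is deleted. One remaining piece contains the root, and the other is adjacent to $z\in Y$. Together with $Y$ they form a connection of cost less than $C-\Delta$, which is impossible. $\square$

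There can be about $kr$ exposed vertices. The next lemma shows that a completion stays far enough from them that $O(p\log p)$ balls, each avoiding the completion, cover them all.

Let $j_0=\lceil\log_2(r+1)\rceil$. The *scales* are the $L=j_0+2$ numbers $0,\mu,2\mu,4\mu,\dots,2^{j_0}\mu$. The largest exceeds $\Delta$. Define
$$B(z,s)=\{z\}\cup\{w:\operatorname{dist}(z,w)<s\}.$$
Suppose that $Y$ completes $X$. For $z\in\operatorname{ex}(X)$, let $s(z)$ be the largest scale not exceeding $\operatorname{dist}(z,Y)$. Then $B(z,s(z))$ is disjoint from $Y$. A *chain* is a sequence $z_1,\dots,z_t$ in $\operatorname{ex}(X)$ such that $z_j\notin B(z_i,s(z_i))$ whenever $i<j$.

**Lemma 2.** *Every chain has length at most $t_0=r+2k+(3r+4k)L$.*

*Proof.* The vertices of a chain are distinct. At most $r+2k$ of them are special or outside the trunk. Fix a scale $s$ and consider the chain vertices $z$ that lie in runs and have $s(z)=s$. Any two of them are at distance at least $s$. We show that there are at most $3r+4k$ of them.

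If $s$ is the largest scale, each run contains at most one, because the exposed part of a run costs at most $\Delta<s$.

Otherwise each of them satisfies $\operatorname{dist}(z,Y)\le2s$. This includes the case $s=0$, since a distance below $\mu$ is zero. On each run, divide these vertices from top to bottom into disjoint consecutive triples, leaving at most two over.

For every triple $z,z',z''$, delete the trunk vertices strictly between $z$ and $z''$, and add a path of least inner cost from $z''$ to $Y$. The deleted vertices include $z'$ and two gaps of cost at least $s$ each, so they cost at least $2s+\mu$. The added vertices cost at most $2s$.

After all these changes, the top of each remaining piece of the trunk is either the root or the last vertex of a triple. Hence the pieces, the added paths, and $Y$ form a connection. By (1) there are at most $r$ triples. The runs leave at most $4k$ vertices over, and the bound follows. $\square$

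Let $\mathcal X$ be a list of rooted trees with the same state. A sublist *represents* $\mathcal X$ if, whenever a tree $Y$ completes some $X\in\mathcal X$, it also completes a member of the sublist whose utility is at least $u(X)$. This is a form of the representative families of Monien [17]. The procedure below follows the sunflower argument of Erdős and Rado [8], except that each branching step accounts for a whole ball.

**Lemma 3.** *A representing sublist of size $2^{O(p\log^2p)}$ can be computed in time $O^*(|\mathcal X|^{O(1)}2^{O(p\log^2p)})$.*

*Proof.* Discard the trees with more than $g$ exposed vertices, since they have no completion. Sort the others by decreasing utility. Run the following procedure, starting at depth $0$ with $Z=\emptyset$.

1. Scan the sorted list. Pick a tree $X$ if $\operatorname{ex}(X)\setminus Z$ is disjoint from $\operatorname{ex}(X')\setminus Z$ for every $X'$ picked earlier in this scan. Stop after $g+1$ picks or at the end of the list.
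2. If the depth is less than $t_0$, recurse with $Z\cup B(z,s)$ for every scale $s$ and every exposed vertex $z\notin Z$ of a picked tree.

Output all trees that are ever picked. Each call makes at most $g(g+1)L$ recursive calls. Since $g=O(p^2)$ and $t_0=O(p\log p)$, the size and time bounds hold.

Now let $Y$ complete $X^*\in\mathcal X$. Consider a call in which $Z$ is the union of the balls $B(z_i,s(z_i))$ of a chain for $X^*$ and $Y$, and the length of this chain equals the depth. The initial call is of this kind. Note that $Z\cap Y=\emptyset$. There are three cases.

- The scan picks $X^*$. Then we are done.
- The scan picks $g+1$ trees before it reaches $X^*$. Their exposed sets are pairwise disjoint outside $Z$. The set $\operatorname{ex}(Y)$ avoids $Z$ and has at most $g$ vertices, so some picked tree $X'$ has $\operatorname{ex}(X')\cap\operatorname{ex}(Y)=\emptyset$. The trees $X'$ and $Y$ fit, so $Y$ completes $X'$ by Lemma 1. Moreover $u(X')\ge u(X^*)$, and we are done.
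- The scan rejects $X^*$. Then some $z\in\operatorname{ex}(X^*)\setminus Z$ is exposed in a picked tree. This vertex extends the chain, so by Lemma 2 the depth is less than $t_0$. We pass to the call with $Z\cup B(z,s(z))$, which is again of the required kind.

The third case occurs at most $t_0$ times, so one of the first two eventually occurs. $\square$

**Theorem 1 (General Graphs).** *With positive integer costs, utility optimization can be solved in time $O^*(2^{O(p\log^2p)})$. It can also be solved in time $O^*(2^{O((k+1)(r+1))})$.*

*Proof.* Compute $C_{\min}$ in time $O^*(3^k)$ by the Dreyfus–Wagner recurrence [7], and stop if the instance is infeasible.

There are at most $n2^kC$ states of cost at most $C$. We process them in order of increasing cost and retain a list of trees for each. The *candidates* for a state with root $v$ are the trees of that state that have one of two forms:

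- the single vertex $v$;
- two disjoint retained trees, rooted at $v$ and at a neighbor $w$, joined by the edge $vw$.

We retain a sublist that represents the candidates, using Lemma 3. This takes the time first stated.

We claim that whenever $Y$ completes a tree $X$, it also completes a retained tree with the same state and at least the same utility. We use induction on $c(X)$. By Lemma 3 it suffices to find a candidate with these properties. If $X$ is a single vertex, it is itself a candidate.

Otherwise delete an edge $vw$ at the root of $X$, obtaining $X_1$ rooted at $v$ and $X_2$ rooted at $w$. The tree formed by $Y$, $X_1$, and the edge $vw$, rooted at $w$, completes $X_2$. By induction we may replace $X_2$ by a retained tree $X_2'$. Now the tree formed by $Y$, $X_2'$, and $vw$, rooted at $v$, completes $X_1$. So we may replace $X_1$ by a retained tree $X_1'$. Joining $X_1'$ and $X_2'$ gives the required candidate.

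A spanning tree of a nonempty optimal connection is completed by its own root. Hence the best retained tree that contains $T$ is optimal. If there is none, the answer is the empty set.

For the second bound we replace Lemma 3 by a theorem of Fomin, Lokshtanov, Panolan, and Saurabh [10]. Given a weighted family of $a$-element sets and an integer $b$, it computes at most $\binom{a+b}{a}$ members in time polynomial in the input and $2^{a+b}$. For every set of at most $b$ elements that is disjoint from some member, the output contains a heaviest member disjoint from it. Apply this to the exposed sets of the candidates, weighted by utility, with $b=g$ and separately for each $a\le g$. By Lemma 1 the result represents the candidates, and its size is $2^{O(g)}$. $\square$

## 4 Structure of Optimal Connections

We now show that an optimal connection, in any graph, consists of few paths that can be optimized in advance.

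Number the vertices $v_1,\dots,v_n$ and replace $u(v_i)$ by $2^{n+1}u(v_i)+2^i$. A connection that is optimal for the new utilities is optimal for the old ones. In this section and the next we may therefore assume that utilities are positive and that different vertex sets have different utilities.

For $a\ne b$, call an $a$–$b$ walk *taut* if its inner cost, counted with repetitions, is less than $\operatorname{dist}(a,b)+\mu$. A taut walk is a path, because cutting out a closed subwalk would save at least $\mu$. A path is *standard* if it is a single vertex, or if it is taut and has maximum utility among the taut paths with the same ends and the same cost.

The ends and the cost of a standard path determine its vertex set, so we list one path for each such triple. The list has at most $n^2\mu$ members and depends on neither $T$ nor $C$. It can be computed in time $O^*(1)$ by the usual dynamic program for a maximum-utility walk of given cost, since all walks of the relevant costs are paths.

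Fix a feasible instance with $k\ge1$. Let $H$ be its optimal connection and let $\Theta$ be a spanning tree of $G[H]$. A path $P$ in $\Theta$ with at least one edge is *bare* if its inner vertices are non-terminals of degree two in $\Theta$. Write $P^\circ$ for its set of inner vertices.

Deleting $P^\circ$ and the edges of $P$ splits $\Theta$ into two sides. A *shortcut* for $P$ is a path in $G$, of inner cost at most $c(P^\circ)-\mu$, from some vertex on one side to the end of $P$ on the other side.

**Lemma 4.** *Every bare path that is not standard has a shortcut.*

*Proof.* Let $P$ have ends $a$ and $b$. If $P$ is not taut, a cheapest $a$–$b$ path is a shortcut.

Otherwise the standard path $Q$ with the same ends and cost has larger utility than $P$. If $Q^\circ$ avoided $H\setminus P^\circ$, then $(H\setminus P^\circ)\cup Q^\circ$ would be a better connection of the same cost. So $Q^\circ$ contains a vertex $z\in H\setminus P^\circ$, say on the side of $a$. The part of $Q$ from $z$ to $b$ has inner cost at most $c(Q^\circ)-c(z)\le c(P^\circ)-\mu$. $\square$

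Shortcuts can interfere with each other. One may start at a vertex that another removes, and two may together detach part of the tree. Nevertheless, a constant fraction can always be used at once.

**Lemma 5.** *Any family of edge-disjoint bare paths, each with a shortcut, has at most $9r$ members.*

*Proof.* Let the paths be $P_1,\dots,P_t$, and root $\Theta$ at a leaf. Each $P_i$ then runs from an upper end $a_i$ down to a lower end $b_i$. Let its shortcut start at $z_i$.

Order the children of every vertex, and consider the left-to-right and right-to-left preorders of $\Theta$. A vertex outside the subtree of $b_i$ precedes $b_i$ in at least one of them. So each index has at least one of three types:

1. $z_i$ lies in the subtree of $b_i$, and the shortcut ends at $a_i$;
2. the shortcut ends at $b_i$, and $z_i$ precedes $b_i$ in the first preorder;
3. the shortcut ends at $b_i$, and $z_i$ precedes $b_i$ in the second preorder.

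Draw an arc $i\to j$ when $z_i\in P_j^\circ$. There are no loops, and all out-degrees are at most one. Every subgraph of the underlying graph therefore has a vertex of degree at most two, so the graph is 3-colorable. Choose a set $I$ of at least $t/9$ indices with a common type and a common color.

Let $H_0=H\setminus\bigcup_{i\in I}P_i^\circ$. This set contains $T$ and the root. For $i\in I$ it contains $a_i$ and $b_i$ by edge-disjointness, and it contains $z_i$ by the coloring. Let $H'$ consist of $H_0$ and the shortcuts with indices in $I$. We show that $H_0$ lies in one component of $G[H']$, which implies that $G[H']$ is connected.

For types 2 and 3, take any vertex of $H_0$ other than the root. Either its parent is in $H_0$, or it is some $b_i$ with $i\in I$ and is joined to $z_i$ by a shortcut. In both cases it is joined to an earlier vertex of $H_0$ in the relevant preorder. So it is joined to the root.

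For type 1, we prove from the leaves upward that each $w\in H_0$ is joined to all its descendants in $H_0$. For the descendants through a child that lies in $H_0$, this follows by induction. A child outside $H_0$ is the first inner vertex of some $P_i$ with $i\in I$ and $a_i=w$. The remaining vertices below this child lie in the subtree of $b_i$, and by induction they are all joined to $b_i$. They include $z_i$, which the shortcut joins to $w$.

Thus $H'$ is a connection of cost at most $C-|I|\mu$. By (1), $|I|\le r$. $\square$

**Theorem 2 (Few Standard Paths).** *In every feasible instance with positive integer costs, some optimal connection is the disjoint union of at most $4k+13r$ standard paths.*

*Proof.* If $k=0$, then $C_{\min}=0$ and every affordable set has at most $r$ vertices. So let $k\ge1$, and assume that $|H|\ge2$.

Deleting all non-terminal leaves of $\Theta$ leaves a connection, so by (1) there are at most $r$ such leaves. Call the terminals, the leaves, and the vertices of degree at least three *key* vertices. There are at most $2(k+r)$ key vertices, and the remaining vertices form at most $2(k+r)$ paths of $\Theta$.

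Make each key vertex a piece on its own. Cut each remaining path into pieces by repeatedly removing its longest standard prefix. If a piece is not the last on its path, then adding the next vertex gives a bare path that is not standard. These extended paths are edge-disjoint, so by Lemmas 4 and 5 there are at most $9r$ of them. The total number of pieces is at most $2(k+r)+2(k+r)+9r$. $\square$

## 5 Exact Algorithm for Planar Graphs

We assemble the paths using the Voronoi separators of Marx and Pilipczuk [15]. The next lemma is a version of their construction, and we include a proof in the form we need. For a set $\mathcal P$ of paths, $V(\mathcal P)$ denotes the union of their vertex sets.

**Lemma 6.** *Let $G'$ be a connected planar graph with at most $n$ vertices, let $\mathcal D$ be a list of paths in $G'$, and let $q\ge1$. In time $(|\mathcal D|+n)^{O(\sqrt q)}$ one can list pairs $(\mathcal Q,\mathcal P)$, each consisting of $O(\sqrt q)$ members of $\mathcal D$ and $O(\sqrt q)$ paths of $G'$, with the following property. For every set $\mathcal F$ of at most $q$ disjoint members of $\mathcal D$, some listed pair satisfies:*

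1. *$\mathcal Q\subseteq\mathcal F$ and $V(\mathcal P)\cap V(\mathcal F)=\emptyset$;*
2. *each component of $G'-V(\mathcal Q)-V(\mathcal P)$ contains at most $2q/3$ members of $\mathcal F$.*

*Proof.* Give the $i$th edge of $G'$ length $2^i$, so that different edge sets have different lengths. For $O\in\mathcal D$ and a vertex $w\notin O$, let $\pi(O,w)$ be the shortest path from $w$ to $O$ with its last vertex removed. We list all choices of $O(\sqrt q)$ members of $\mathcal D$ and $O(\sqrt q)$ paths $\pi(O,w)$, with a sufficiently large constant.

Fix $\mathcal F$ and put $f=|\mathcal F|$. If $f\le2$, the pair $(\mathcal F,\emptyset)$ works, so assume $f\ge3$. Assign every vertex to its nearest member of $\mathcal F$. The vertices assigned to $O$ are spanned by a *cell tree*, formed by $O$ and their shortest paths to $O$. Extend $G'$ to a plane triangulation on the same vertices, and call every edge outside the cell trees a *link*.

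The *size* of a face is the number of times its boundary walk traverses a link. Initially all sizes are at most three. As long as some link separates two different faces, one of which has size at most two, delete that link. This keeps the graph connected and all sizes at most three.

The final graph has more than one face. Otherwise it would be a tree with $f-1\ge2$ links, and its face would have size at least four. So every face boundary contains a cycle, and hence a link that separates two different faces. It follows that every face has size exactly three. Euler's formula now gives $3f-6$ links and $2f-4$ faces.

Let $J$ be the incidence graph whose nodes are the cell trees, the remaining links, and the faces. It is planar and has at most $6f$ nodes. Give weight one to each cell tree and weight zero to the other nodes. By the planar separator theorem [14], there is a set $\Sigma$ of $O(\sqrt f)$ nodes such that every component of $J-\Sigma$ contains at most $2f/3$ cell trees.

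Select the links that belong to $\Sigma$ or bound a face in $\Sigma$. Let $\mathcal Q$ consist of the members of $\mathcal F$ whose cell tree belongs to $\Sigma$ or meets a selected link. Let $\mathcal P$ consist of the paths $\pi(O,w)$ for which $w\notin O$ is an end of a selected link and is assigned to $O$. This pair is listed and satisfies condition 1.

Let $K$ be the plane graph formed by the cell trees of $\mathcal Q$ and the selected links. Let $K'$ be its subgraph induced by $V(\mathcal Q)\cup V(\mathcal P)$. Then $K$ arises from $K'$ by repeatedly attaching pendant edges, which splits no face.

Suppose that $O,O'\in\mathcal F\setminus\mathcal Q$ lie in one component of $G'-V(K')$. They lie in one face of $K'$, and therefore in one face of $K$. A curve between them that avoids $K$ passes through a sequence of cell trees, links, and faces, and this sequence is a walk in $J$. The walk avoids $\Sigma$, because $K$ contains the trees and links of $\Sigma$ and the entire boundary of each face of $\Sigma$. So the cell trees of $O$ and $O'$ lie in one component of $J-\Sigma$. This proves condition 2. $\square$

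One recursion now handles both ends of the budget range. Near the threshold we separate the paths that are bought. Near the total cost we separate the vertices that are left out.

**Lemma 7.** *Let $G$ be planar and $q\ge1$. In time $O^*((nW)^{O(\sqrt q)})$ one can compute a list of connections with the following property. Suppose that a nonempty connection $H$*

- *(A) is a disjoint union of at most $q$ standard paths, or*
- *(B) omits at most $q$ vertices of $G$.*

*Then the list contains a connection of cost $c(H)$ and utility at least $u(H)$.*

*Proof.* We run one recursion for each mode. For $Y\subseteq U\subseteq V$, call $Y$ *$j$-simple in $U$* if it is a disjoint union of at most $j$ standard paths (in mode A), or if $|U\setminus Y|\le j$ (in mode B).

A subproblem is a triple $(U,Z,j)$ with $U\cap Z=\emptyset$, where $Z$ is a nonempty set of vertices already bought. A set $Y\subseteq U$ is *valid* if it contains $T\cap U$ and every component of $G[Y\cup Z]$ meets $Z$. Its *signature* consists of $c(Y)$ and the partition of $Z$ induced by these components.

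We compute a table of valid sets, keeping the best set found for each signature. The table must satisfy the following requirement: for every valid set that is $j$-simple within each component of $G[U]$, it has an entry with the same signature and at least the same utility. If $U$ is empty, the table holds the empty set. There are three other cases.

*Case 1: $G[U]$ is disconnected.* Solve each component with the same $Z$ and $j$. A set is valid exactly when its parts in all components are valid. Its cost is the sum of their costs, and its partition is the join of their partitions. So the tables can be combined one at a time.

*Case 2: $G[U]$ is connected and $j=0$.* Test the only candidate, which is $\emptyset$ in mode A and $U$ in mode B.

*Case 3: $G[U]$ is connected and $j\ge1$.* Apply Lemma 6 to $G[U]$ with parameter $j$. In mode A, let $\mathcal D$ consist of the standard paths inside $U$. In mode B, let it consist of the single vertices of $U$.

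For each listed pair put $\Gamma=V(\mathcal Q)\cup V(\mathcal P)$. The bought part of $\Gamma$ is $\Gamma^+=V(\mathcal Q)$ in mode A and $\Gamma^+=V(\mathcal P)$ in mode B. Solve the subproblem $(U\setminus\Gamma,\,Z\cup\Gamma^+,\,\lfloor2j/3\rfloor)$. For each entry $Y'$ of its table, insert $Y'\cup\Gamma^+$ into the current table if it is valid.

To verify Case 3, let $Y$ be valid and $j$-simple. Let $\mathcal F$ consist of its standard paths in mode A, or of its omitted vertices in mode B. The pair that Lemma 6 supplies for $\mathcal F$ satisfies $Y\cap\Gamma=\Gamma^+$. The set $Y\setminus\Gamma$ is valid for the recursive call and is $\lfloor2j/3\rfloor$-simple within each component. So the recursive table contains a set $Y'$ with the same signature and at least the same utility. That signature determines whether every component meets $Z$, and also the partition induced on $Z$. Hence $Y'\cup\Gamma^+$ is valid, has the signature of $Y$, and has utility at least $u(Y)$.

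To start, solve $(V\setminus O,O,q)$ for every standard path $O$ in mode A, and for every single vertex $O$ in mode B. Each table entry together with $O$ is a connection, and these connections have the stated property.

Along a branch of the recursion, the parameter shrinks by a factor of $2/3$ at each use of Case 3. The square roots of its values therefore sum to $O(\sqrt q)$. Since $|\mathcal D|\le n^2W$, there are $(nW)^{O(\sqrt q)}$ calls. For the same reason $G[Z]$ always has $O(\sqrt q)$ components, so each table has at most $n^{O(\sqrt q)}(nW+1)$ entries. $\square$

**Theorem 3 (Planar Graphs).** *On planar graphs with positive integer costs, utility optimization can be solved in time $O^*((nW)^{O(\sqrt h)})$, where $h=\min\{k+r,d\}+2$.*

*Proof.* We give two methods. Both also consider the empty set when $T=\emptyset$.

The first method computes $C_{\min}$ as follows. If $k=0$, it is zero. Otherwise Theorem 2, applied at budget $C_{\min}$, shows that it is the least cost in the list of Lemma 7 for $q=4k$. This decides feasibility and determines $r$. If the instance is feasible, Theorem 2 and Lemma 7 with $q=4k+13r+1$ give an optimal connection.

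For the second method, let $H$ be a nonempty optimal connection and put $X=V\setminus H$. If $c(X)\le2D$, then $|X|\le2d$, and Lemma 7 with $q=2d+1$ finds an optimal connection.

Suppose instead that $c(X)>2D$. By optimality, no vertex $v\in X$ adjacent to $H$ can be added within the budget. So every such vertex has $c(v)>c(X)-D>c(X)/2$. There is exactly one such vertex, and $H$ is a component of $G-v$. We can try all these sets in polynomial time. If neither search finds an affordable connection, the instance is infeasible.

If $d\le k$, use the second method. Otherwise compute $C_{\min}$, and use the first method if $k+r\le d$ and the second if not. Every call to Lemma 7 then has $q=O(h)$. $\square$

## 6 Hardness Along the Profile

We adapt the Vertex Cover reduction of [5] so that costs are all one, planarity is preserved, and the three parameters can be prescribed. With unit costs we have $r=\Delta$ and $d=D$. Let $\alpha(F)$ be the size of a largest independent set of a graph $F$.

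**Lemma 8.** *Let $F$ be a connected graph with $M\ge1$ edges, and let $k,\Delta,D$ be non-negative integers with $\min\{k+\Delta,D\}\ge6M+6$. In time polynomial in $M+k+\Delta+D$ one can construct a feasible unit-cost instance with exactly $k$ terminals, slack $\Delta$, and deficit $D$, whose optimal utility determines $\alpha(F)$. The instance is planar if $F$ is planar.*

*Proof.* Let $F$ have $N\le M+1$ vertices. Create a vertex $x_v$ for each vertex $v$ of $F$. For each edge $e=vw$, create a vertex $s_e$ adjacent to $x_v$ and $x_w$.

If $F$ is planar, embed it and place a *hub* in each face, adjacent to the vertices $x_v$ on that face. Otherwise use one hub, adjacent to all $x_v$. For each $v$, add a path from $x_v$ through two new vertices $t_v,y_v$, in this order, to a hub adjacent to $x_v$. These steps preserve planarity.

Let $R$ consist of the hubs and all vertices $s_e$ and $t_v$. Then $|R|\le2M+2$. Set the budget to $|R|+N\le3M+3$, so that the deficit is $N$.

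A connected set containing $R$ must contain $x_v$ or $y_v$ for every $v$, because these are the neighbors of $t_v$. Within the budget it contains exactly one of the two. Such a set is connected if and only if the chosen vertices $x_v$ form a vertex cover of $F$. Necessity follows from the vertices $s_e$. For sufficiency, hubs of faces that share an edge are joined through a chosen end of that edge, so all hubs lie in one component. Every chosen $x_v$ or $y_v$ is adjacent to a hub, and every $s_e$ or $t_v$ is adjacent to a chosen vertex.

Give utility $N+1$ to the vertices of $R$, utility $1$ to each $y_v$, and utility $0$ to each $x_v$. Fix one hub. If $k\ge3M+3$, make all of $R$ terminals, which gives slack zero. Otherwise $\Delta\ge3M+3$. In that case make the fixed hub the only terminal, or use no terminal if $k=0$. The slack is then at most $3M+3$.

Now raise the parameters to their prescribed values by attaching leaves to the fixed hub:

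- A terminal leaf of utility $N+1$, with one more unit of budget, increases only the number of terminals.
- A non-terminal leaf of utility $N+1$, with one more unit of budget, increases only the slack.
- A non-terminal leaf of utility $0$ increases only the deficit.

Let $R^+$ be the set of vertices of utility $N+1$. The budget is $|R^+|+N$, and some affordable connection contains $R^+$. All other vertices together have utility $N$, so every optimal connection contains $R^+$. The optimal utility is therefore $(N+1)|R^+|+\alpha(F)$. $\square$

**Theorem 4 (Hardness at Prescribed Parameters).** *Let $0<\varepsilon<1/2$. Let $k(t),\Delta(t),D(t)$ be non-negative integer functions that are polynomially bounded, are computable in time polynomial in $t$, and satisfy $\min\{k(t)+\Delta(t),D(t)\}\ge t$. Consider the feasible unit-cost instances with these parameter values. Suppose that utility optimization can be solved*

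1. *on all of them in time $O^*(2^{O(t^{1-\varepsilon})})$, or*
2. *on the planar ones in time $O^*(n^{O(t^{1/2-\varepsilon})})$.*

*Then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon})}$. The same conclusion holds if feasibility alone can be decided within the corresponding bound on all, or all planar, unit-cost instances with $t$ terminals.*

*Proof.* The standard reductions turn a formula with $m$ clauses into an Independent Set instance with $O(m)$ vertices and edges, or into a planar one with $O(m^2)$ vertices and edges [6, 11]. Apply Lemma 8 to each component that has $M\ge1$ edges, with $t=6M+6$. The resulting instances have size polynomial in $m$. The first algorithm solves them in time $2^{O(m^{1-\varepsilon})}$, and the second in time $2^{O(m^{1-2\varepsilon}\log m)}$.

For feasibility, use the graph of Lemma 8 without the added leaves, and take the hubs and the vertices $s_e$ as terminals. There are $O(M)$ terminals, and the cheapest connection costs $|T|+N-\alpha(F)$. Testing all budgets determines $\alpha(F)$. $\square$

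The last statement shows that a small deficit helps much less on general graphs than on planar ones.

**Proposition 1 (Small Deficit).** *On general graphs, even with unit costs and no terminals, utility optimization is W[1]-hard when parameterized by $D$.*

*Proof.* Use the vertices $x_v$ and $s_e$ of Lemma 8 and a single hub. Give utility $1$ to the hub and to each $s_e$, and utility $0$ to each $x_v$. With deficit $D$, utility $M+1$ is attainable exactly when $D$ of the vertices $x_v$ can be omitted without isolating any $s_e$. This happens exactly when $\alpha(F)\ge D$, and Independent Set is W[1]-hard [6]. $\square$

## 7 Summary and Discussion

For positive integer costs of polynomial size, the worst-case difficulty of the connection subgraph problem is controlled by the number of terminals and the slack. Each $\mu$ units of slack count roughly as much as one more terminal. On planar graphs the exponent is $\sqrt{\min\{k+r,d\}}$ up to a logarithmic factor, which gives an easy-hard-easy profile in the budget. Unless 3-SAT can be solved in time $2^{O(m^{1-\varepsilon})}$, these powers are the right ones, and feasibility and optimization require the same power of $k$ as long as $r\le k\le d$.

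Theorem 2 also bears on the streamlining method of [12], which restricts the search to extensions of one cheapest connection and may lose utility. Restricting the search to disjoint unions of $4k+13r$ standard paths loses nothing.

The upper bounds apply to every lattice instance of the kind generated in [5]. The lower bounds are worst-case statements, so they do not show that random lattices are hard or explain the measured running times of a particular solver. We have not implemented the algorithms, and their constants are large.

Two questions remain open. On general graphs we do not know whether time $O^*(2^{O(k+r)})$ is possible. On planar graphs with a fixed number of terminals, we do not know whether $(nW)^{O(\sqrt r)}$ can be improved to $O^*(2^{O(\sqrt r)})$.
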